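# Sparsity theorem for convex nonparametric least squares with two regressors

Claude

*Autonomous unpublished manuscript*

**Summary** The convex nonparametric least squares estimator is represented by one hyperplane for each of the $n$ observations, but in simulations many of these hyperplanes coincide. We study their number for the exact estimator with two regressors. We assume a design density bounded above and below on a square, Gaussian errors, and a concave regression function with slopes bounded away from zero. Three results hold for some $\delta>0$, which we do not compute. First, the expected number of distinct hyperplanes is $O(n^{1-\delta})$, however the optimal solution is selected. Second, all optimal solutions coincide locally with a single hyperplane, except on an expected fraction $O(n^{-\delta})$ of the sample and of the square. Third, with probability tending to one, every representation needs at least $n^{\delta}$ hyperplanes, even if the true function is linear, and at least $n^{1/3+\delta}$ if it is strongly concave on a disc. In both of these cases the representation exceeds the degrees of freedom by a power of $n$.

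**Keywords:** *Concavity*, *Degrees of freedom*, *Identification*, *Nonparametric methods*, *Piece-wise linear functions*, *Sparsity*.

## 1. INTRODUCTION

Least squares under monotonicity and concavity constraints estimates a production or utility function without a functional form or a bandwidth. The method goes back to Hildreth (1954) and is known as convex nonparametric least squares (CNLS). Kuosmanen (2008) showed that, with any number of regressors, it reduces to a quadratic programming (QP) problem with one hyperplane per observation. The minimum of these hyperplanes is an explicit estimator that can be inserted in an economic model.

Later theory has concentrated on accuracy. Seijo and Sen (2011) and Lim and Glynn (2012) proved consistency in multiple regression, and Han and Wellner (2016) and Kur et al. (2024) obtained rates of convergence. Less is known about the structure of the fitted surface. In simulations with two regressors and 100 observations, Kuosmanen (2008) made three observations:

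(1) the hyperplanes cluster into far fewer than $n$ distinct ones,
(2) the smallest and largest optimal solutions agree on most of the surface, and
(3) a true function with only four linear pieces nevertheless produces more than 30 hyperplanes on average.

The first observation determines whether the estimator is compact enough for later modelling. The second determines whether forecasts and substitution rates are properties of the data or choices made by the solver. The third puts in doubt the natural guess that the size of the estimator reflects the complexity of the true function.

With one regressor, the expected number of pieces is essentially the degrees of freedom (Meyer and Woodroofe, 2000), and it is at most logarithmic for a linear function (see Bellec, 2018). Chen et al. (2020) computed the degrees of freedom in multiple regression, but there one degree of freedom can move many hyperplanes at once. Hannah and Dunson (2013) and Balázs et al. (2015) obtained small representations by changing the estimator. Senapati and Blanchet (2026) reduced the number of constraints in the QP problem. We know of no earlier work that bounds the number of hyperplanes of the exact estimator by a power of $n$ below one.

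This paper proves asymptotic versions of all three observations for two regressors, under Assumption 2.1 below. Firstly, the expected number of hyperplanes is $O(n^{1-\delta})$. Secondly, the expected fraction of the surface on which optimal solutions can disagree is $O(n^{-\delta})$. Thirdly, the number of hyperplanes grows at least as a power of $n$, even for a linear function. For a strongly concave function its growth exponent lies strictly between $1/3$, the exponent suggested by the degrees of freedom, and $1$.

Section 2 states the sparsity theorem. Section 3 gives the lower bounds and shows that some restriction on the number of regressors is necessary. Section 4 lists open questions. The proofs are collected in Appendix A.

## 2. THE SPARSITY THEOREM

Consider the model $y_i=f(\mathbf x_i)+\varepsilon_i$, $i=1,\dots,n$. Let $F_2$ be the family of increasing concave functions $\mathbb R^m\to\mathbb R$, and let $F_2^*$ be the set of its members that minimize the sum of squared residuals. All members of $F_2^*$ have the same fitted values. By Kuosmanen (2008), $\hat g(\mathbf x)=\min_i\{\hat\alpha_i+\hat{\boldsymbol\beta}_i'\mathbf x\}$ belongs to $F_2^*$ whenever the coefficients solve

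$$\min_{\alpha,\beta}\sum_{i=1}^n(y_i-\alpha_i-\boldsymbol\beta_i'\mathbf x_i)^2\quad\text{s.t.}\quad \alpha_i+\boldsymbol\beta_i'\mathbf x_i\le\alpha_h+\boldsymbol\beta_h'\mathbf x_i,\quad \boldsymbol\beta_i\ge\mathbf 0\quad\forall h,i. \tag{2.1}$$

The coefficients need not be unique, so we use two counts. Let $\nu_n^+$ be the largest number of distinct pairs $(\hat\alpha_i,\hat{\boldsymbol\beta}_i)$ in a solution of (2.1). Let $\nu_n^-$ be the smallest number of increasing affine functions whose minimum belongs to $F_2^*$. Then $\nu_n^-\le\nu_n^+\le n$.

Call a point *identified* if all members of $F_2^*$ equal one and the same affine function in a neighbourhood of it.

ASSUMPTION 2.1. (a) The $\mathbf x_i$ are independent draws from a density on $\Omega=[0,1]^m$ that is bounded above and away from zero. (b) The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of the regressors. (c) $f\in F_2$, and for some $\kappa>0$ we have $f(\mathbf x+t\mathbf e_j)-f(\mathbf x)\ge\kappa t$ for every coordinate $j$ and $t>0$ such that both points lie in $\Omega$.

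No smoothness is required. After rescaling the axes, the assumption covers all nine two-regressor scenarios of Kuosmanen (2008).

THEOREM 2.1. Let $m=2$ and let Assumption 2.1 hold. There are constants $\delta>0$ and $C$, depending on the model but not on $n$, such that:

(i) $\mathbb E\,\nu_n^+\le Cn^{1-\delta}$;

(ii) the expected number of observations that are not identified is at most $Cn^{1-\delta}$;

(iii) the expected area of the part of $\Omega$ that is not identified is at most $Cn^{-\delta}$.

At an identified observation, $(\hat\alpha_i,\hat{\boldsymbol\beta}_i)$ is the same in every solution of (2.1). Near an identified point, the pointwise infimum and supremum of $F_2^*$ are equal. These are the bounds $\hat g_{\min}$ and $\hat g_{\max}$ of Kuosmanen (2008). The theorem involves no rounding or tolerance: the hyperplanes coincide exactly.

The proof shows that if the fit is not yet linear on an ellipse of a given size around a point, a change of bounded norm in the errors makes it so. This is a local modification argument of the kind used in percolation (Burton and Keane, 1989). It meets two obstacles.

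The first is that the fit may escape the modification by forming long, thin facets. We prevent this by selecting the ellipse through an auxiliary maximization, an idea taken from the proof by Ta-Shma (2015) of the isolation lemma of Mulmuley et al. (1987).

The second is that the selected ellipse may carry unusually large errors. We therefore measure size by an index that skips such places, in the spirit of Lipschitz percolation (Dirr et al., 2010). The index changes little under the modification, and this yields the power of $n$.

## 3. LOWER BOUNDS FOR THE NUMBER OF HYPERPLANES

A *facet* of a minimum of finitely many affine functions is a polygon with nonempty interior formed by the points of $\Omega$ at which a given one of them attains the minimum. Let $\Omega_n$ be the set of points of $\Omega$ at distance at least $n^{-0.1}$ from its boundary.

THEOREM 3.1. Let $m=2$ and let Assumption 2.1 hold. There is $\delta>0$ such that, with probability tending to one:

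(i) for every member of $F_2^*$ that is a minimum of finitely many increasing affine functions, each facet that meets $\Omega_n$ and has area at least $n^{-0.7}$ has more than $n^\delta$ sides;

(ii) $\nu_n^-\ge n^\delta$;

(iii) if $f$ is strongly concave on some disc in $\Omega$, then $\nu_n^-\ge n^{1/3+\delta}$.

The reason is that a long-lived corner of a facet offers many weakly correlated ways to improve the fit by cutting it off. An optimal facet must therefore have its corners rounded again and again at finer scales.

For comparison, the degrees of freedom $\sigma^{-2}\sum_i\mathrm{Cov}(y_i,\hat g(\mathbf x_i))$ are $O(n^{1/3}\log^4n)$, and $O(\log^6n)$ if $f$ is linear (Lemma A.2). Bounds of this type are due to Kur et al. (2024) for grid designs. Thus CNLS adapts statistically to a linear function, while the size of its representation still grows polynomially.

An entropy argument shows that Theorem 2.1(i) cannot hold for every number of regressors.

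PROPOSITION 3.1. Let $m\ge5$, let Assumption 2.1 hold, and let $f$ be strongly concave on some ball in $\Omega$. Then, for some $C$, $\nu_n^-\ge n/(\log n)^C$ with probability tending to one.

## 4. CONCLUSIONS AND DISCUSSION

Under Assumption 2.1 with two regressors, the CNLS surface is unique and locally linear on nearly all of the square, and its expected number of hyperplanes is a polynomially small fraction of $n$. That number still grows polynomially, because every large interior facet has polynomially many sides.

Three questions remain. The exponents produced by the proofs are very small, and we have not shown that $\log\nu_n^\pm/\log n$ converges. The proofs use Gaussian shifts and concentration, so other error distributions are not covered. Finally, the cases $m=3,4$ are open. The proof of Theorem 2.1 needs error sums over convex sets to be uniformly of square-root order, and this property is special to at most two regressors.

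## APPENDIX A: PROOFS

### A.1. Preliminary bounds

Replace $y$ and $f$ by $-y/\sigma$ and $-f/\sigma$. The errors are then standard normal, and the feasible set is the class $\mathcal G$ of finite, convex, decreasing functions. In inner products and Euclidean norms, a function stands for its vector of values at the observations. We also write $a(g)=\langle a,g\rangle$. Put

$$J_y(g)=\langle y,g\rangle-\tfrac12\|g\|^2,\qquad \Phi(y)=\max_{g\in\mathcal G}J_y(g),$$

and let $g_y$ be any maximizer. Its vector of values is the projection of $y$ on a closed convex cone. This vector is unique and 1-Lipschitz in $y$, and

$$\langle y-g_y,\,g-g_y\rangle\le0\qquad\forall g\in\mathcal G. \tag{A.1}$$

Throughout, $n$ is large. The positive constants $c,C$ may depend on the model and on constants fixed earlier.

For a set $S$, let $|S|$ be its volume, $N_S=n|S|$, and $\#S$ its number of observations. Define

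$$D(S)=\max_{S'\text{ convex}}\Big|\sum_{x_i\in S\cap S'}\varepsilon_i\Big|.$$

If $0\le u\le b$ has convex upper level sets and vanishes outside $S$, integration over the levels gives

$$|\langle\varepsilon,u\rangle|\le b\,D(S). \tag{A.2}$$

Gaussian concentration refers to the bound $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2s^2/2}$ for an $s$-Lipschitz function $Z$ of $\varepsilon$.

LEMMA A.1. With probability at least $1-Cn^{-2}$, the design has the following properties for all convex $S$.

(a) $\#S\le C(N_S+\log^2n)$. If $S\subset\Omega$ and $N_S\ge\log^2n$, then $\#S\ge cN_S$.

(b) If $m=2$ and $N_S\ge\log^4n$, then $\mathbb E_\varepsilon D(S)\le C\sqrt{N_S}$.

**Proof:** By the Vapnik–Chervonenkis inequalities for relative deviations, the counts of all ellipsoids are within a factor 2 of their means, up to an additive $C\log n$. John's theorem gives (a).

For (b), fix a convex $S\subset\Omega$ and map it affinely onto a subset of the unit square with area at least $c$. Under a bounded density, the convex subsets of the square have $L_2$ bracketing entropy at most $C/\theta$ at precision $\theta$. The bracketing maximal inequality therefore bounds the mean of $Z=\mathbb E_\varepsilon D(S)$ over designs by $C\sqrt{N_S}$ (van der Vaart and Wellner, 1996, Corollary 2.7.9 and Theorem 2.14.2).

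Deleting an observation lowers $Z$ by an amount in $[0,1]$. These amounts sum to at most $Z$, as is seen by keeping the maximizing set and sign fixed. For such self-bounding functions,

$$\Pr(Z\ge\mathbb EZ+t)\le\exp\{-t^2/(2\mathbb EZ+2t/3)\}$$

(Boucheron et al., 2013, Theorem 6.12). Take $t=\sqrt{N_S}+\log^2n$. Apply a union bound to the intersections of $\Omega$ with the polynomially many bounded rectangles whose parameters are multiples of $n^{-2}$. Every convex $S\subset\Omega$ lies in such a rectangle of area at most $C(|S|+n^{-2})$. □

We now condition on such a design. The exceptional designs do not affect any of the stated results.

LEMMA A.2. (a) $\Omega$ is a union of at most $C\log^mn$ boxes of two kinds. A box of the first kind has at most $C\log^2n$ observations. On a box of the second kind, the convex functions with $\|g\|\le1$ have Euclidean $\theta$-entropy at most $C\theta^{-m/2}$.

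(b) If $m=2$, then $\|g_y-f\|\le R_n:=n^{1/6}\log^2n$ with probability at least $1-n^{-2}$. The degrees of freedom are at most $CR_n^2$, and at most $C\log^6n$ if $f$ is affine.

**Proof:** Divide each axis dyadically towards both endpoints, stopping at length about $1/n$, and take products. Boxes $B$ with $N_B<10^m\log^2n$ are of the first kind.

For any other box, the concentric triple $3B$ lies in $\Omega$. Every translate of $B/10$ inside $3B$ contains an observation with $|g|\le CN_B^{-1/2}$. Using such points near the corners of $3B$, convexity gives $g\le CN_B^{-1/2}$ on $2B$. The inequality $g(z)\ge2g(z')-g(2z'-z)$, with $z'$ such a point near $z$, gives a matching lower bound on $1.5B$.

After mapping $B$ to the unit cube, $\sqrt{N_B}\,g$ is therefore bounded and Lipschitz. Such convex functions have sup-norm entropy $O(\theta^{-m/2})$ (Bronshtein, 1976). This proves (a).

For $m=2$, Dudley's integral on each box gives

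$$\mathbb E\sup_{g\in\mathcal G,\ \|g-f\|\le R_n}\langle\varepsilon,g-f\rangle\le C\log^2n\,\big(n^{1/4}R_n^{1/2}+R_n\log n\big)=o(R_n^2).$$

By concentration, the supremum is below $R_n^2$ with probability at least $1-n^{-2}$. By (A.1), $\langle\varepsilon,g_y-f\rangle\ge\|g_y-f\|^2$. If $\|g_y-f\|>R_n$, the point at distance $R_n$ on the segment from $f$ to $g_y$ would contradict the bound on the supremum.

The degrees of freedom equal $\mathbb E\langle\varepsilon,g_y-f\rangle$, and the integrand never exceeds $\|\varepsilon\|^2$. This gives the bound $CR_n^2$. If $f$ is affine, $g_y-f$ is convex. The integrand is then at most $W^2$, where $W=\sup\{\langle\varepsilon,g\rangle:g\text{ convex},\|g\|\le1\}$. Part (a) and concentration give $\mathbb EW^2\le C\log^6n$. □

Until the proof of Proposition 3.1, $m=2$. Put $\eta=n^{-0.15}$, and call $g\in\mathcal G$ *close* if $\|g-f\|\le2R_n$.

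LEMMA A.3. Let $g$ be close. Then $|g-f|\le C\eta$ at all points of $\Omega$ at distance at least $3\eta$ from its boundary. Suppose also that $L$ is affine, $L\le g+O(\eta)$ on $\Omega$, and $L(x)\ge g(x)$ at some $x\in\Omega_n$. Then $L\le f+O(\eta)$ on $\Omega$, and $L$ has negative slopes.

**Proof:** At most $4R_n^2/\eta^2=o(n\eta^2)$ observations have $|g-f|>\eta$. Hence every square of side $\eta/10$ in $\Omega$ contains one with $|g-f|\le\eta$. Since $f$ is Lipschitz on $\Omega$, the convexity argument of Lemma A.2(a) proves the first claim. For $z\in\Omega$,

$$L(z)=2L(\tfrac{x+z}2)-L(x)\le2f(\tfrac{x+z}2)-f(x)+O(\eta)\le f(z)+O(\eta).$$

Finally, $L(x+n^{-0.1}\mathbf e_j)-L(x)\le-cn^{-0.1}+O(\eta)<0$. □

### A.2. Ellipses and caps

Fix $x\in\Omega_n$, possibly depending on the design, and move it to the origin. A *body* is a compact convex set with nonempty interior that is symmetric about the origin. Ellipses are centred at the origin. For bodies $K,K'$, define

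$$\ell(K)=-\tfrac12\log|K|,\qquad d(K,K')=\min\{s:K\subset e^sK',\ K'\subset e^sK\},$$

$$\pi(K,K')=\ell(K')-\ell(K)+d(K,K')/16.$$

The function $\pi$ satisfies the triangle inequality, and $|\pi|\le2d$. If $K'\subset K$ and a point of $K$ lies on the boundary of $tK'$, then $|K|\ge t|K'|/2$. Hence

$$K'\subset K\ \Longrightarrow\ d(K,K')\le2\{\ell(K')-\ell(K)\}+\log2. \tag{A.3}$$

In particular, $K'\subset CK$ implies that $\pi(K',K)$ is bounded above by a constant.

Take a maximal family of ellipses with mutual distances at least 1. Let $\mathcal E$ be the finite set of its members with $E\subset\Omega$ and $N_E\ge n^{0.1}$. A $d$-ball of bounded radius contains boundedly many members. By John's theorem applied to $e^{-2}K$, every body $K\subset\Omega$ with $N_K\ge n^{0.11}$ contains some $E\in\mathcal E$ with $d(E,K)\le4$.

For convex $g$, set

$$H(z)=g(z)+g(-z)-2g(0),\qquad \omega_g(K)=\max_KH,\qquad K_b=\{z\in\Omega\cap(-\Omega):H(z)\le b\}.$$

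The function $H$ is even, convex and nonnegative, and $\omega_g(sK)\le s\,\omega_g(K)$ for $s\le1$. The next lemma uses the centred sections of Caffarelli (1992).

LEMMA A.4. For every $b>0$ there is an affine $L$ with $L(0)=g(0)+b$ such that $u=(L-g)_+1_\Omega$ and $S=\{z\in\Omega:L\ge g\}$ satisfy

$$u\le3b,\qquad K_b/2\subset S\subset4K_b,\qquad u\ge b/2\text{ on }K_b/4.$$

We call $u$ the *cap* of $g$ of height $b$.

**Proof:** Minimize the coercive function $\int_\Omega(L-g)_+$ over the slope of $L$. The first-order condition says that $S$ has centroid $0$. By Minkowski's centroid inequality, $-S\subset2S$.

For $z\in S$, concavity of $L-g$ on the segment from $z$ to $-z/2$ gives $u(z)\le3b$. Next, $H(z)=2b-(L-g)(z)-(L-g)(-z)$. If $z\in S$, then $\pm z/2\in S$, so $H(z/2)\le2b$ and $H(z/4)\le b$. If $z\in K_b$, one of $\pm z$ lies in $S$, so $z/2\in S$. Finally, $u\ge b/2$ on $S/2$ by concavity. □

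LEMMA A.5. There is a constant $\lambda\in(0,1/20]$ with the following property. Every ellipse $E\subset\Omega$ with $N_E\ge n^{0.1}$ has a vector $a_E$, supported in $E$ and with entries at most $C/\sqrt{N_E}$ in absolute value, such that:

(a) $\sqrt{N_E}\,\omega_g(E/4)/20\le a_E(g)\le\sqrt{N_E}\,\omega_g(E)$ for all convex $g$;

(b) $\|a_E\|\le C$, $|a_E(\varepsilon)|\le CD(E)/\sqrt{N_E}$, and $|a_E(u)|\le b\sqrt{N_E}$ whenever $0\le u\le b$;

(c) if $b=\omega_g(\lambda E)>0$ and $u$ is the cap of height $b$, then $a_E(u)\le-b\sqrt{N_E}/4$.

**Proof:** Use coordinates in which $E$ is the unit disc. Take three discs of radius $1/8$ with centres equally spaced on the circle of radius $3/4$. Every closed half-plane within distance $1/4$ of the origin contains one of them.

The three sample means of the observations in these discs therefore span a triangle containing the disc of radius $1/4$. Hence a mixture $\mu_E$ of the three empirical distributions, with weights at least $1/5$, has mean zero. Construct $\mu_{\lambda E/4}$ in the same way and put

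$$a_E=\sqrt{N_E}\,(\mu_E-\mu_{\lambda E/4}).$$

This vector annihilates affine functions. The bound on its entries and part (b) follow from Lemma A.1(a).

Subtract from $g$ a supporting affine function at $0$, obtaining $h$ with $0\le h\le H$ and $H(z)=h(z)+h(-z)$. The upper bound in (a) follows. Some $z\in E/4$ has $h(z)\ge\omega_g(E/4)/2$, and $h\ge h(z)$ on a half-plane through $z$. Thus $\mu_E(h)\ge\omega_g(E/4)/10$, whereas $\mu_{\lambda E/4}(h)\le\lambda\omega_g(E/4)$. This proves (a).

In (c), $\lambda E\subset K_b$, so $\mu_{\lambda E/4}(u)\ge b/2$. Take a subgradient of $H$ at a point of $\lambda E$ where $H=b$. It shows that $K_b$ lies in a strip of half-width $\lambda$. So $S$ lies in a strip of half-width $4\lambda$, and Lemma A.1(a) gives $\mu_E(u)\le C\lambda b$ with $C$ independent of $\lambda$. Choose $\lambda$ so that this is at most $b/4$. □

For $E\in\mathcal E$ with $N_E\ge n^{0.15}$, fix $E^\downarrow\in\mathcal E$ inside $E/80$ with $d(E,E^\downarrow)\le9$. By Lemma A.5(a), $0\le a_{E^\downarrow}\le a_E$ on $\mathcal G$.

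### A.3. The index of an ellipse

A *tile* is a set $\{z:r/2<z_1\le r,\ z_2/z_1\in U\}$, or its rotation by a multiple of a right angle. Here $r\le1$ is a power of 2, and $U\subset[-1,1)$ is a half-open dyadic interval. The tile has length $r$, width $w=r|U|$ and area $3rw/8$. When $\ell$, $d$ or $\pi$ is applied to a tile, it refers to the closed symmetric convex hull, which has comparable area.

Let $\mathcal B$ be the set of tiles with $N_B\ge\log^4n$. It has at most $Cn\log n$ members. We use three facts.

(T1) Two tiles are nested or disjoint. Along a chain of tiles containing a given one, the area doubles at each step.

(T2) At most $Ce^{Cs}$ tiles are within distance $s$ of a given tile $B$. Indeed, there are $O((1+s)^2)$ possible pairs $(r,w)$. For each pair, the tiles are disjoint, have area at least $ce^{-2s}|B|$, and lie in $e^s$ times the hull of $B$.

(T3) Let a tile meet an ellipse $E$ with semi-axes $s_1\ge s_2$. Then $r\le2s_1$, and the tile lies within distance $w$ of $2E$, hence in $(2+w/s_2)E$. Comparing areas, at most $C(1+s_2/w)$ tiles with given $(r,w)$ meet $E$.

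Put $Z_B=D(B)/\sqrt{N_B}$ and $\rho_B=(Z_B-M)_+$, where the constant $M$ is chosen below. These are functions of $y$ through $\varepsilon=y-f$. Define the *index* of $E\in\mathcal E$ by

$$I(E)=I(E;y)=\min\sum_{i=0}^t\big(\pi(B_i,B_{i+1})-\rho_i-\rho_{i+1}\big)_+ . \tag{A.4}$$

The minimum is over $t\ge0$ and chains $B_1,\dots,B_t\in\mathcal B$, with $\rho_i=\rho_{B_i}$. The end terms use $B_{t+1}=E$, $\rho_0=\rho_{t+1}=0$, and a formal starting point $B_0$ with $\pi(B_0,K)=\ell(K)$.

Deleting loops, or tiles with $\rho_B=0$, does not increase the sum. So some optimal chain consists of distinct tiles with $Z_B>M$.

LEMMA A.6. For a suitable $M$ the following hold.

(a) $I(E')\le I(E)+\pi(E,E')_+$.

(b) If $I(E^\downarrow)>I(E)$, then $\rho_B\le2d(B,E)+18$ for all $B\in\mathcal B$.

(c) If $y'-y$ is supported in $E$ and has entries at most $s/\sqrt{N_E}$ in absolute value, then $|I(E;y')-I(E;y)|\le C(1+s)$.

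(d) With probability at least $1-n^{-2}$, $\ell(E)-0.01\log n\le I(E)\le\ell(E)$ for all $E\in\mathcal E$.

**Proof:** Part (a) follows by changing the end of an optimal chain.

For (b), suppose $\rho_B>2d(B,E)+18$. Then $\rho_B$ exceeds both $\pi(E,B)$ and $\pi(B,E^\downarrow)$. Replacing the end $E$ of an optimal chain by $B,E^\downarrow$ does not increase its cost.

For (c), $Z_B$ changes by at most $s\,\#(B\cap E)/\sqrt{N_BN_E}$. Call a tile meeting $E$ *wide* if $w>s_2$, and *narrow* otherwise. For a wide tile, $|B\cap E|\le Crs_2$, so the change is at most

$$Cs\big\{(r/s_1)^{1/2}(s_2/w)^{1/2}+N_E^{-1/2}\big\}.$$

By (T3), there are boundedly many wide tiles for each of $O(\log^2n)$ pairs $(r,w)$. Their changes therefore sum to at most $Cs$. For a narrow tile the change is at most $Cs$, and $B\subset3E$ gives $\pi(B,E)\le C$.

Take an optimal chain of distinct tiles for either of $y,y'$. If it has a narrow tile, go directly to $E$ after the first one. Evaluated at the other data vector, this chain costs at most $C(1+s)$ more than the original did.

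In (d), the empty chain gives the upper bound. Dropping the positive parts in an optimal chain gives

$$I(E)\ge\ell(E)+\frac1{16}\sum_{i=1}^{t-1}d(B_i,B_{i+1})-2\sum_{i=1}^t(Z_{B_i}-M).$$

For fixed distinct tiles, $\sum_iZ_{B_i}$ has mean at most $Ct$ by Lemma A.1(b). It is a maximum of linear forms in $\varepsilon$. By (T1), their squared norms are at most

$$\sum_{i,j}\frac{\#(B_i\cap B_j)}{\sqrt{N_{B_i}N_{B_j}}}\le Ct.$$

Choose $\theta\ge400$ so large that $\sum_{B'}e^{-\theta d(B,B')/16}\le C$ for all $B$, which (T2) allows. By concentration and Markov's inequality, the lower bound in (d) fails with probability at most

$$n^{-0.01\theta}\,Cn\log n\sum_{t\ge1}\big(Ce^{C(\theta+\theta^2)-2\theta M}\big)^t.$$

This is at most $n^{-2}$ for large $M$. □

### A.4. Proofs of the main results

**Proof of Theorem 2.1:** Call $E\in\mathcal E$ *flat* for $y$ if $a_E(g_y)=0$. This depends only on the fitted values. Let $F=F(y)$ be the flat ellipse of largest area, with ties broken in a fixed order. Put $\tau(y)=I(F(y);y)$, with $\tau=\infty$ if no ellipse is flat.

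Suppose $P$ is flat and $N_P\ge n^{0.16}$. By Lemma A.5(a), $H$ vanishes on $K=\operatorname{conv}(P/4\cup F/4)$. So $K$ contains a flat ellipse of area at least $c|K|$, and hence $|K|\le C|F|$. By (A.3) and Lemma A.6(a),

$$K\subset CF,\qquad\tau(y)\le I(P;y)+C_0. \tag{A.5}$$

Let $\mathcal Y$ be the event that $\max_i|\varepsilon_i|\le\log n$, $\|g_y-f\|\le R_n$, and the bounds of Lemma A.6(d) hold. Its complement has probability at most $Cn^{-2}$. Put $k_0=0.40\log n$ and $k_1=0.41\log n$. Steps 1–4 show that, for every $k\in[k_0,k_1]$,

$$\Pr(\mathcal Y,\ \tau>k+C_0)\le C\,\mathbb Ee^{-c|\tau-k|}. \tag{A.6}$$

Fix $y$ in the event on the left. We will use the following consequence of the Gaussian density formula. If $\|v\|\le C$ and $|\langle\varepsilon,v\rangle|\le C$ on an event $A$, then $\Pr(A)\le C'\Pr(A+v)$.

*Step 1: selecting an ellipse.* Let $\mathcal F=\{E\in\mathcal E:I(E;y)\le k\}$. It is nonempty because $\Omega$ contains the disc of radius $n^{-0.1}$. Choose $P\in\mathcal F$ to maximize $\Phi(y-a_P)$, breaking ties first by smallest area and then in a fixed order. Write $V=\Phi(y-a_P)$ and $g'=g_{y-a_P}$. Then

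$$J_y(g)-a_E(g)\le V=J_y(g')-a_P(g')\qquad\forall g\in\mathcal G,\ E\in\mathcal F. \tag{A.7}$$

Lemma A.6(d) gives $N_P\ge n^{0.16}$. Since $a_{P^\downarrow}\le a_P$ on $\mathcal G$, the tie rule forces $P^\downarrow\notin\mathcal F$. Lemma A.6 now yields

$$k-18\le I(P)\le k,\qquad N_P\le Cn^{0.2},\qquad\rho_B\le2d(B,P)+18\quad\forall B\in\mathcal B.$$

It follows that every ellipse $E$ with $N_E\ge n^{0.1}$ satisfies

$$D(E)\le C\{1+d(E,P)\}\sqrt{N_E}. \tag{A.8}$$

To see this, cover $E\cap\Omega$ away from the origin by tiles. At each length $r\le2s_1$, use the width $w$ with $\min(r,s_2)/2<w\le\min(r,s_2)$. By (T3), boundedly many tiles are needed for each $r$, and they lie in $3E$. They satisfy $N_B\le CN_Er/s_1$ and, by (A.3), $d(B,E)\le C\log(4s_1/r)$. Summing over $r$ the bounds on $D(B)$ for $B\in\mathcal B$ gives the right side of (A.8). The remaining part lies in the intersection of $E$ with a central square, and this intersection has area at most $C\log^4n/n$. It contributes at most $C\log^5n$.

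*Step 2: confinement.* Let $K\subset\Omega$ be a body containing $P/4$, and put $\Delta=\ell(P)-\ell(K)$. If $\Delta$ exceeds a large constant, there is

$$E\in\mathcal F\quad\text{with}\quad E\subset e^{-3\Delta/4}K,\qquad N_E\le e^{\Delta/2}N_P. \tag{A.9}$$

Indeed, take $E\in\mathcal E$ inside $e^{-3\Delta/4}K$ and within distance 4 of it. By (A.3), $d(E,P)\le11\Delta/4+C$. Thus $\pi(P,E)\le-\Delta/4+11\Delta/64+C\le0$, and Lemma A.6(a) gives $E\in\mathcal F$.

Call a close function $g$ *confined* if $0<a_P(g)\le2a_E(g)$ for all $E\in\mathcal F$. For such $g$, let $b^*=20a_P(g)/\sqrt{N_P}$ and $K=K_{b^*}$. Then $P/4\subset K$ by Lemma A.5(a). The ellipse in (A.9) would have

$$a_E(g)\le e^{\Delta/4}\sqrt{N_P}\,e^{-3\Delta/4}b^*=20e^{-\Delta/2}a_P(g).$$

So $\Delta$ is bounded, and (A.3) gives $K_{b^*}\subset C_1P$.

Moreover, $b^*\le C\eta$. Otherwise, by Lemma A.3, $K_{b^*}$ would contain the disc of radius $\eta$, whose area is of larger order than $|P|$.

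Let $u$ be the cap of a confined $g$ of height $b\le b^*$. It vanishes outside $4C_1P$. By Lemma A.3, $g+u$ agrees on $\Omega$ with $\max(g,L)\in\mathcal G$, and $g+u\le f+C\eta$ where $u>0$. Using (A.2), (A.8) and $\eta\sqrt{N_P}\le1$, we obtain

$$\langle y-g-u,\,u\rangle-|a_P(u)|\ge-C_2b\sqrt{N_P}. \tag{A.10}$$

Both $J_y(g+u)-J_y(g)$ and $\langle y-g,u\rangle$ are at least $\langle y-g-u,u\rangle$.

*Step 3: the case $a_P(g')>0$.* By (A.7), $g'$ is confined. For a small constant $\gamma$, fix $Q=Q(P)\in\mathcal E$ inside $\gamma P$ and within distance 4 of it. For a large constant $\Lambda$, put

$$y''=y-\tfrac12a_P-\Lambda a_Q,\qquad g''=g_{y''}.$$

The function $g''$ is close, because $\|y''-y\|$ is bounded.

Let $u$ be the cap of $g'$ of height $b=\omega_{g'}(2Q)\le160\gamma\,a_P(g')/\sqrt{N_P}$, with $u=0$ if $b=0$. Then $g'+u$ is affine on $Q$, so $a_Q(g'+u)=0$. By (A.10),

$$J_{y''}(g'+u)\ge V+\big(\tfrac12-160\gamma C_2\big)a_P(g')>V$$

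once $\gamma$ is small, whatever the value of $\Lambda$. Hence (A.7) gives, for every $E\in\mathcal F$,

$$V<J_{y''}(g'')\le J_y(g'')-\tfrac12a_P(g'')\le V+a_E(g'')-\tfrac12a_P(g'').$$

Taking $E=P$ shows $a_P(g'')>0$. Thus $g''$ is confined as well.

Suppose $b=\omega_{g''}(\lambda Q)>0$, and now let $u$ be the cap of $g''$ of height $b$. We have $b\le\omega_{g''}(P/4)\le b^*$. By (A.1), (A.10) and Lemma A.5(c),

$$0\ge\langle y''-g'',u\rangle\ge-C_2b\sqrt{N_P}+\Lambda b\sqrt{N_Q}/4.$$

This is false for a large constant $\Lambda$. Therefore $\omega_{g''}(\lambda Q)=0$, and some ellipse of area at least $c|P|$ is flat for $y''$. Every flat $E$ satisfies $E/4\subset K_{b^*}\subset C_1P$. With Lemma A.6(a) and (c), we conclude that

$$d(F(y''),P)\le C,\qquad|\tau(y'')-k|\le C. \tag{A.11}$$

The shift $y''-y$ is determined by $P$. Its norm is bounded, and so is its inner product with $\varepsilon$, by (A.8). Apply the Gaussian shift bound for each $P$ and sum. Only boundedly many $P$ lie within distance $C$ of a given $F$. So the present case has probability at most $C\Pr(|\tau-k|\le C)$.

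*Step 4: the case $a_P(g')=0$.* Let $F=F(y-a_P)$ and $j=\lfloor\ell(P)-\ell(F)\rfloor\ge0$. By (A.5) and (A.3), $d(F,P)\le2j+C$. If $j$ is at most a large constant, $y''=y-a_P$ satisfies (A.11), and we conclude as in Step 3.

Otherwise, apply (A.9) to $K=\operatorname{conv}(P/4\cup F/4)\subset CF$. This gives $E\in\mathcal F$ with $E\subset Ce^{-3j/4}F$ and $N_E\le Ce^{-3j/2}N_F$. By Lemma A.5(a), $a_E\le e^{-j}a_F$ on $\mathcal G$. Since $a_F(g')=a_P(g')=0$, (A.7) shows that $g'$ solves the problem with data $y-sa_F$ for every $s\ge e^{-j}$.

However, $F$ is not flat for $y$. If it were, $g_y$ would also solve these problems. Then $P$ would be flat for $y$, and (A.5) would give $\tau(y)\le k+C_0$.

Let $A$ be the set of $y$ in this case with given $F$ and $j$. The translates $A-ie^{-j}a_F$, for integers $1\le i\le e^{j/2}$, are disjoint. Indeed, an overlap would give a point of $A$ for which $F$ is flat.

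By (A.8), each shift has bounded norm and an inner product with $\varepsilon$ of size at most $Cje^{-j/2}$. On each translate, the largest flat ellipse is $F$, and $|\tau-k|\le Cj$ by Lemma A.6(a) and (c). Consequently,

$$\Pr(A)\le Ce^{-j/2}\Pr\big(F(y)=F,\ |\tau-k|\le Cj\big).$$

Summing over $F$ and $j$ completes the proof of (A.6).

*Step 5: exponential decay.* Put $\tau^*=\min\{\max(\tau,k_0),k_1\}$ and $G=\mathbb Ee^{\theta(\tau^*-k_0)}$, where $0<\theta\le\min(1,c/2)$. Multiply (A.6) by $e^{\theta(k-k_0)}$ and integrate over $[k_0,k_1]$. Since $|\tau-k|\ge|\tau^*-k|$ on this interval,

$$\frac{e^{-\theta C_0}G-1}{\theta}\le CG+1,$$

with $C$ independent of $\theta$. The last term accounts for the complement of $\mathcal Y$. For a small fixed $\theta$ this gives $G\le4$, and so

$$\Pr(\tau=\infty)\le4n^{-0.01\theta}.$$

If $E$ is flat, Lemma A.5(a) shows that every optimal function is affine on $E/4$. That affine function is determined by the fitted values, since $E/4$ contains three non-collinear observations. Thus $x$ is identified. Integrating over $x\in\Omega_n$ proves (iii), and summing over the observations in $\Omega_n$ proves (ii). The complement of $\Omega_n$ has area $O(n^{-0.1})$.

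Finally, take any solution of (2.1). At an observation with a flat ellipse, the fitted hyperplane coincides with $\hat g$ on a set of area at least $n^{-0.9}/16$. Distinct hyperplanes give sets with disjoint interiors, so there are at most $16n^{0.9}$ of them. Every other observation adds at most one hyperplane. This proves (i). □

**Proof of Theorem 3.1:** Work on the event $\|g_y-f\|\le R_n$. Let $g$ be optimal and piece-wise linear. Suppose that a facet $\Pi=\{z\in\Omega:g=L\}$ meets $\Omega_n$, has area at least $n^{-0.7}$, and has at most $n^{\delta_0}$ sides.

By Lemma A.3, $L$ has negative slopes and $L\le f+C\eta$ on $\Omega$. For any affine $\phi$ and small $s>0$, the function $\max(g,L+s\phi)$ lies in $\mathcal G$ and equals $g+s\phi_+1_\Pi$ at the observations. By (A.1),

$$\langle\varepsilon,\phi_+1_\Pi\rangle\le C\eta\sum_{x_i\in\Pi}\phi_+(x_i). \tag{A.12}$$

*Step 1: a sequence of corners.* In a generic direction, the boundary of $\Pi$ consists of two graphs with common endpoints. One of them contains an arc $\Gamma_0$ whose convex hull has area $A_0=n^{-0.8}$.

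Given $\Gamma_v$, split it at a point where the hulls of the two sub-arcs have equal area $A_{v+1}$. Let $\Gamma_{v+1}$ be a sub-arc with the smaller number of interior vertices. Let $T_v$ be the triangle spanned by the splitting point and the ends of $\Gamma_v$, so that $A_v=|T_v|+2A_{v+1}$.

Along one of the two sub-arcs, the height above the chord is monotone. Its hull lies in a triangle of area at most $|T_v|$. Hence $A_{v+1}\le A_v/3\le|T_v|$.

Stop at the first $t$ with $A_t\le n^{-0.9}$. The number of interior vertices at least halves at each step, so $t\le1+2\delta_0\log n$. Put $k_v=\lceil-\log A_v\rceil$ for $v<t$, $k_t=\lceil0.9\log n\rceil$, and $h_v=k_{v+1}-k_v$. Let $\mathcal V=\{v<t:h_v\ge h_0\}$ for a large constant $h_0$. Since $\sum_vh_v\ge0.1\log n-1$, the Cauchy–Schwarz inequality gives, for small $\delta_0$,

$$q:=\sum_{v\in\mathcal V}\lfloor h_v/20\rfloor^2\ge c\,\delta_0^{-1}\log n. \tag{A.13}$$

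For $v\in\mathcal V$, use coordinates $\xi$ in which the splitting point is the origin and $T_v=\{\xi\ge0,\ \xi_1+\xi_2\le1\}$. The hull of $\Gamma_v$ has area at most $(1+Ce^{-h_v})|T_v|$, so $\xi_1,\xi_2\ge-Ce^{-h_v}$ on it. The rest of $\Pi$ lies in $\{\xi\ge0,\ \xi_1+\xi_2\ge1\}$, by convexity.

*Step 2: discretization.* Choose triangles $T_v'\subset T_v$, $v\in\mathcal V$, whose vertices are within $e^{-h_v}$ of those of $T_v$ in these coordinates. This can be done so that the list consisting of the $k_v$ and the $T_v'$ takes at most $n^C$ values, with $C$ independent of $\delta_0$.

Indeed, there are at most $Cn$ choices for the integers. Let $v^-$ be the element of $\mathcal V$ preceding $v$. In the coordinates of $T'_{v^-}$, the triangle $T_v$ lies in a bounded region and has area at least $ce^{k_{v^-}-k_v}$. A grid of mesh $ce^{k_{v^-}-k_{v+1}}$ therefore suffices, and it gives at most $Ce^{6(k_{v+1}-k_{v^-})}$ choices. For the first element, use the coordinates of $\Omega$ and $k_{v^-}=0$. The numbers $k_{v+1}-k_{v^-}$ sum to at most $2k_t$, which proves the claim.

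*Step 3: many nearly independent constraints.* Let $\xi'$ be the corresponding coordinates for $T_v'$. For integers $1\le p,p'\le h_v/20$, put

$$\phi=1-e^p\xi_1'-e^{p'}\xi_2',\qquad N_{vpp'}=ne^{-k_v-p-p'},\qquad G_{vpp'}=\langle\varepsilon,\phi_+1_{T_v'}\rangle/\sqrt{N_{vpp'}}.$$

These are $q$ centred Gaussian variables with variances between two positive constants.

For large $h_0$, the description of $\Pi$ in Step 1 shows that $\phi\le2$ on $\Pi$. It also shows that the part of $\Pi\setminus T_v'$ where $\phi>0$ lies in the two parallelograms

$$S_{vj}=\{-Ce^{-h_v}\le\xi_j'\le0,\ |\xi_{3-j}'|\le2\},\qquad j=1,2.$$

That part splits into two convex sets, according to whether $\xi_1'<0$ or $\xi_2'<0\le\xi_1'$. Put $W_v=\{D(S_{v1})+D(S_{v2})\}/(ne^{-k_{v+1}})^{1/2}$. Then (A.2) and (A.12) give

$$(G_{vpp'})_+\le2e^{-0.45h_v}W_v+Cn^{-0.05}.$$

Summing, for large $h_0$,

$$\Psi:=\sum_{v,p,p'}(G_{vpp'})_+-\sum_vW_v\le Cn^{-0.05}q. \tag{A.14}$$

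Now fix one of the possible lists. Lemma A.1(b) gives $\mathbb EW_v\le C$, and $\mathcal V$ has at most $Cq/h_0^2$ elements. So $\mathbb E\Psi\ge cq$ for large $h_0$.

All covariances between the $G$'s are nonnegative. By Lemma A.1(a), those with the same $v$ satisfy

$$\mathrm{Cov}(G_{vpp'},G_{vss'})\le Ce^{-(|p-s|+|p'-s'|)/2}.$$

For $v'>v$, the covariance is at most $C(N_{v'ss'}/N_{vpp'})^{1/2}$. The sum of these bounds over $v',s,s'$ is at most $Ce^{-0.45h_v}$. Hence all covariances sum to at most $Cq$, and the first sum in $\Psi$ is $C\sqrt q$-Lipschitz.

The second sum is a maximum of linear forms with squared norms at most $C\sum_{v\le v'}e^{-(k_{v'+1}-k_{v+1})/2}\le Cq$, where $v,v'$ range over $\mathcal V$. By concentration, (A.14) has probability at most $e^{-cq}$. By (A.13), the union over all lists has probability at most $n^{C-c/\delta_0}$. This tends to zero for small $\delta_0$, proving (i).

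*Step 4: counting facets.* Let $g$ use $\nu=\nu_n^-$ affine functions. We may assume $\nu\le n^{0.6}$. Facets of area below $n^{-0.7}$ then cover an area $o(1)$, so some facet is covered by (i). It has at most $\nu+4$ sides, which proves (ii) for any $\delta<\delta_0$.

For (iii), fix a square in the interior of $\Omega$ on which $f$ is strongly convex. Consider its intersections with the facets, and let $\bar A_1,\dots,\bar A_J$ be those of their areas that are at least $n^{-0.7}$. Then $\sum_j\bar A_j\ge c$.

The interior of the $j$th intersection contains an ellipse $E$ of area at least $c\bar A_j$. Apply Lemma A.5(a) at the centre of this ellipse. Strong convexity gives $a_E(f-g)=a_E(f)\ge c\bar A_j\sqrt{n\bar A_j}$. Since $\|a_E\|\le C$ and the ellipses are disjoint,

$$cn\sum_j\bar A_j^3\le\|g-f\|^2\le R_n^2.$$

Hölder's inequality gives $J\ge cn^{1/3}/\log^2n$. Each of these $J$ facets has more than $n^{\delta_0}$ sides. By Euler's formula, all facets together have at most $6\nu+C$ sides. This proves (iii) for any $\delta<\min(\delta_0,1/4)$. □

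**Proof of Proposition 3.1:** In the ball where $f$ is strongly convex, place at least $cn$ disjoint cubes of side $n^{-1/m}$. On each cube take a rescaled copy $\psi_j$ of a fixed smooth bump of height one. Put

$$\phi=f+cn^{-2/m}\sum_j\operatorname{sign}\langle\varepsilon,\psi_j\rangle\,\psi_j.$$

For small $c$, strong convexity and Assumption 2.1(c) give $\phi\in\mathcal G$.

Unconditionally, $\sum_j|\langle\varepsilon,\psi_j\rangle|$ has mean at least $cn$, and variance $O(n)$ by the Efron–Stein inequality. Also, $\|\phi-f\|^2\le Cn^{1-4/m}$ and $\langle\varepsilon,f\rangle=O_P(\sqrt n)$. The inequality $J_y(g_y)\ge J_y(\phi)$ therefore gives $\langle\varepsilon,g_y\rangle\ge cn^{1-2/m}$ with probability tending to one. Since $\|g_y\|\le\|y\|=O_P(\sqrt n)$, with the bound $C\sqrt n$ holding with probability tending to one,

$$\langle\varepsilon,g_y\rangle/\|g_y\|\ge cn^{1/2-2/m}. \tag{A.15}$$

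Now consider maxima of $\nu\le n$ affine functions. The assignment of observations to pieces is determined by the signs of at most $n\nu^2$ linear forms in $(m+1)\nu$ coefficients. So the fitted vectors lie in a union of at most $n^{C\nu}$ subspaces of dimension at most $(m+1)\nu$. Those of norm at most one have $\theta$-entropy at most $C\nu\log(n/\theta)$.

Combine this bound with Lemma A.2(a) in Dudley's integral on each box. The expected supremum of $\langle\varepsilon,g\rangle/\|g\|$ over these functions is at most

$$C(\log n)^{m+1}(\nu\log n)^{1/2-2/m}.$$

For $\nu=\lfloor n/(\log n)^{C'}\rfloor$ with large $C'$, this is $o(n^{1/2-2/m})$. Markov's inequality and (A.15) show that $\nu_n^->\nu$ with probability tending to one. □
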